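# Inductive Inference from Counterexamples: Subexponential Local Search if PH Is Easy on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima showed that Solomonoff's inductive inference can be carried out efficiently if NP is easy on average, provided that one efficient program generates the whole stream. Under the same assumption, we prove an inference theorem in which an unbounded adaptive adversary asks the questions. The price is that the learner answers with a list. For $n$-bit questions and a polynomial-time target described by $s$ bits, the lists are computed in time $2^{O(n/\log n)}$ and miss the answer at most $s$ times. If $\Sigma_2^p$ is easy on average, the same bounds hold for finding $n$-bit witnesses, even when the adversary chooses which witness to reveal after a miss.

This gives worst-case to average-case reductions whose exponent depends on the length of a solution, whereas the exponent in Hirahara's theorem (STOC 2021) depends on the length of the instance. If $\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgBPP}$, then every local search problem given by polynomial-size circuits, with $n$-bit solutions and $n$-bit objective values, can be solved in the worst case in randomized time $2^{O(n/\log n)}$. Exponential hardness of PLS in this sense therefore makes PH hard on average for errorless heuristics. We also show that $\mathsf{DistPH}\subseteq\mathsf{AvgBPP}$ implies $\mathsf{PH}/\mathsf{poly}\subseteq\mathsf{SIZE}(2^{O(n/\log n)})$.

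## 1 Introduction

Solomonoff's theory of inductive inference [Sol64] says that a learner who favors short programs errs about as many times as the true rule has bits. Hirahara and Nanashima [HN25] gave an efficient form of this principle. They assume that time-bounded Kolmogorov complexity can be approximated, as it can if NP is easy on average. Their theorem holds for every efficient generating program. However, the program must generate the questions as well as the answers, and accuracy is guaranteed only on typical rounds.

These restrictions matter when inference is used inside another algorithm. Such an algorithm may search for inputs on which the learner is wrong. Its questions are then atypical, and generating them takes longer than running the learner.

There is a good reason to use inference in this way. Hirahara [Hir21] proved that if PH is easy on average, then every problem in PH can be solved in time $2^{O(N/\log N)}$ on instances of $N$ bits (see [GKLO22] for the randomized version). For most natural problems this does not beat exhaustive search, because a problem with $n$-bit solutions that is specified by a graph or a circuit usually has $N\ge n\log n$. Solomonoff's bound suggests treating the instance as the rule to be learned. Its length would then be paid for in the number of mistakes, and not in the exponent.

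This raises two questions. Is efficient inference possible when an adversary chooses the questions? Can it give worst-case algorithms whose exponent depends only on the length of a solution?

## 2 Our Results

We answer the first question for prediction by lists, and the second for local search.

A *list predictor* is a deterministic algorithm that takes a random string $\rho$, a history $D$ of question–answer pairs, and a question $x$. It outputs a list $\mathsf{List}_\rho(D,x)$ of candidate answers. Let $R$ be a relation that specifies the correct answers. A *mistake sequence* for $R$ is a sequence $(x_1,y_1),\dots,(x_M,y_M)$ of pairs in $R$ such that, for every $i$,

$$\mathsf{List}_\rho(D_i,x_i)\text{ contains no }y\text{ with }(x_i,y)\in R,\qquad D_i:=(x_1,y_1,\dots,x_{i-1},y_{i-1}).$$

Suppose that no mistake sequence is longer than $s$. Then a learner that stores only the rounds it gets wrong makes at most $s$ mistakes against any adversary, even one that knows $\rho$.

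We express running times through

$$B(n,t):=t\cdot 2^{\,n/\log(2+n/\log t)}.$$

This is $2^{O(n/\log n)}$ for $t=\mathsf{poly}(n)$, and $2^{o(n)}$ for $t=2^{o(n)}$. Replacing $t$ by $\mathsf{poly}(t)$, or $n$ by $O(n)$, changes it only polynomially.

**Theorem 2.1.** *In each setting below there is a list predictor that, given $n,s\le t$, runs in time $B(n,t)^{O(1)}$. With probability at least $2/3$ over $\rho$, no relation $R$ of the stated kind has a mistake sequence longer than $s$.*

1. *(Functions.) Assume $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$. The relation $R$ is the graph of a function on $\{0,1\}^n$, with a given output length at most $t$, computed by an $s$-bit program in time $t$.*
2. *(Witnesses.) Assume $\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgBPP}$. The relation $R\subseteq\{0,1\}^n\times\{0,1\}^n$ is decided by an $s$-bit program in time $t$.*

The first assumption is that of [HN25], and it follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$. The predictor is not given the program.

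The learners of [CIKK16; HN21; GKLO22; HN25] need examples that are uniform or efficiently generated; see [GNO26] for a survey. Theorem 2.1 places no condition on the questions. It is useful only for long answers, since a list can contain both Boolean labels. In particular, it does not conflict with the relativization barrier of [HN21] for distribution-free Boolean learning.

### 2.1 Worst-Case Search from Average-Case Easiness

Our main application concerns the generic problem of the class PLS [JPY88].

**Theorem 2.2.** *Assume $\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgBPP}$. Given circuits $C\colon\{0,1\}^n\to\{0,1\}^n$ and $f\colon\{0,1\}^n\to\{0,\dots,2^n-1\}$ of total size $t$, a randomized algorithm finds a point $y$ with $f(C(y))\le f(y)$ in time $B(n,t)^{O(1)}$, with probability at least $2/3$.*

For example, under this assumption a locally maximum cut of any $n$-vertex graph with $O(n)$-bit weights can be found in time $2^{O(n/\log n)}$. In the black-box model, local search requires $2^{\Omega(n)}$ queries [Ald83]. If this exponential bound survives for circuits of polynomial size, or even of size $2^{o(n)}$, then $\Sigma_2^p$ is hard on average.

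We know of no earlier derivation of superpolynomial average-case hardness of PH from such an assumption. Hirahara's theorem needs hardness that is nearly exponential in the length of the circuits; see [GHLLO26] for a recent account. The fine-grained results of Chen, Hirahara, and Vafa [CHV22] start from smaller exponents, but conclude hardness only against fixed polynomial time bounds.

Two further consequences follow in the same way.

**Corollary 2.3.** *Assume $\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgBPP}$. Then there are bounded-error randomized algorithms for the following tasks.*

1. *Find the sink of a unique sink orientation of the $n$-cube, given by a circuit of size $t$, in time $B(n,t)^{O(1)}$.*
2. *Decide $\forall x\in\{0,1\}^n\,\exists y\in\{0,1\}^n\,\varphi(x,y)$, for a circuit $\varphi$ of size $t$, in time $2^n\cdot B(n,t)^{O(1)}$.*

The first task includes the P-matrix linear complementarity problem in dimension $n$ [SW78; SW01]. For the second, the randomized form of the hypothesis ∀∃-SETH [ABHS20] asserts that time $2^{2n}$ is essentially necessary already for CNFs of large constant width.

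### 2.2 Nonuniform Computation

Hirahara's theorem gives nothing for a language that uses, say, $n^2$ bits of advice, because the advice counts toward the instance length. We remove this dependence.

**Theorem 2.4.** *Let $k\ge1$ be a constant.*

1. *Assume $\mathsf{Dist}\Sigma_{k+1}^p\subseteq\mathsf{AvgBPP}$. Every function on $n$ bits defined by $k$ quantifier blocks in front of a circuit of size $t$ has an ordinary circuit of size $B(n,t)^{O(1)}$. In particular, $\mathsf{DistPH}\subseteq\mathsf{AvgBPP}$ implies $\mathsf{PH}/\mathsf{poly}\subseteq\mathsf{SIZE}(2^{O(n/\log n)})$.*
2. *If $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$, then $\mathsf{UP}/\mathsf{poly}\subseteq\mathsf{SIZE}(2^{O(n/\log n)})$.*

These circuits are correct on every input. If they may decline to answer on rare inputs, polynomial size suffices. This is an analogue of the Impagliazzo–Levin theorem [IL90] for nonuniform samplers, at the cost of one level of the hierarchy.

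**Theorem 2.5.** *Assume $\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgBPP}$. Let $A\in\mathsf{NP}/\mathsf{poly}$, and let the distributions $\mu_n$ on $\{0,1\}^n$ be sampled by polynomial-size circuits. For all $n$ and $\delta\in(0,1)$, some circuit of size $\mathsf{poly}(n/\delta)$ outputs $A(x)$ or $\bot$ on every $x$, and outputs $\bot$ with probability at most $\delta$ under $\mu_n$.*

We do not know whether $\Sigma_2^p$ can be replaced by NP in Theorem 2.2. Nor does our method give a subexponential algorithm for SAT, because it needs a way to obtain a correct answer after a miss.

## 3 Technical Overviews

### 3.1 Our Inference Algorithm

The predictor runs every short program, with the past mistakes and the current question as advice, and lists the outputs. It does so at several time scales, each a fixed polynomial of the previous one.

Suppose that it makes $M>s$ mistakes. Let $S_\ell$ be the cost, at scale $\ell$, of describing the mistakes one after another, each given its predecessors. A chain rule bounds $S_\ell$ by the length of any joint description that runs somewhat faster. That description may use an oracle, although the predictor does not.

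In each mistake, every correct answer costs more than some threshold $d$. A joint description at the next scale can save those $d$ bits. For a function, it simply computes the answer. For a relation, it uses the fact that programs printing a witness must be rare, since otherwise the predictor would have found one. A short hash therefore identifies the right program, and a SAT oracle recovers it.

The target costs $s$ bits at each scale, which is less than one bit per mistake. Hence each scale saves nearly $d$ bits per mistake, out of at most $2n$. We can afford $\Theta(\log n)$ scales, which gives a contradiction for some $d=O(n/\log n)$.

For local search, the question is a target value $v$, and a correct answer is any point of value at least $v$. Binary search finds a $v$ that the predictor answers while it misses $v+1$. One improving step then supplies the missing answer.

### 3.2 Sources of the Ideas

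The chain rule in Section 5 adapts the adaptive hybrid argument of [HN25]. That inequality was proved concurrently in [KK25], and the revision of [HN25] gives an algorithmic proof. We reprove it because we need an oracle on one side and a single random string that works for all sequences.

Removing an oracle by reconstruction, and telescoping over time scales, are due to Hirahara [Hir20; Hir21]. The hashing facts in Lemma 6.2 are standard [Sip83; LOZ22]. Learning from counterexamples goes back to Angluin [Ang88] and Littlestone [Lit88]. Impagliazzo and Wigderson [IW98] combined learning with downward self-reducibility, using random self-reducibility to correct errors; a mistake bound makes that step unnecessary. Downward self-reducibility in PLS was studied in [HMR23].

**Organization of This Paper.** Section 4 gives preliminaries, and Section 5 proves the chain rule. Section 6 proves Theorem 2.1. Section 7 treats the search problems, and Section 8 treats circuits.

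## 4 Preliminaries

Logarithms are in base 2. An *oracle* is a partial function $g$ on strings with polynomially bounded output length. We identify a language with its characteristic function. A computation that queries $g$ outside its domain has no output.

**Kolmogorov Complexity.** Fix an efficient universal oracle machine. Let $\mathrm K^{\tau,g}(z\mid a)$ be the length of a shortest program that prints $z$ within $\tau$ steps, given advice $a$ and oracle $g$. We omit any of $\tau,g,a$ that is absent. Any fixed algorithm can be simulated with $O(1)$ extra bits and polynomial overhead in time.

The statement $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$ means the following. For some constant $c_0$, a randomized polynomial-time algorithm given $(w,1^k,1^\tau)$ distinguishes $\mathrm K^\tau(w)\le k$ from $\mathrm K(w)>k+c_0\log(\tau|w|)$.

**Average-Case Complexity.** We use errorless heuristics as in [BT06]. The inclusion $\mathsf{Dist}\,\mathcal C\subseteq\mathsf{AvgBPP}$ means that, for every language in $\mathcal C$ and every polynomial-time samplable ensemble, there is a randomized algorithm running in time $\mathsf{poly}(n/\delta)$ with two properties:

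- On every input in the support, it gives the wrong Boolean answer with probability at most $1/4$.
- Outside a set of inputs of measure $\delta$, it outputs $\bot$ with probability at most $1/4$.

We use the assumptions only through the following notion.

**Definition 4.1.** An oracle $g$ is *testable* if there are a constant $c$ and a randomized polynomial-time algorithm $T$ such that, for all $\tau\ge\max(\ell,2)$:

1. If $w\in\{0,1\}^\ell$ and $\mathrm K^{\tau,g}(w)\le\ell-c\log\tau$, then $\Pr[T(w,1^\tau)=1]\ge2/3$.
2. For uniform $w\in\{0,1\}^\ell$, we have $\Pr[T(w,1^\tau)=1]\le1/\tau$.

**Lemma 4.2.** *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, the empty oracle is testable. If $k\ge1$, the graph of $g$ is in $\Sigma_k^p$, and $\mathsf{Dist}\Sigma_k^p\subseteq\mathsf{AvgBPP}$, then $g$ is testable.*

*Proof.* A program has at most one output. Hence the fraction of $\ell$-bit strings that have programs of length at most $\ell-4\log\tau$ is at most $2\tau^{-4}\le1/(4\tau)$.

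For the first claim, take $c=2c_0+4$. Run the gap algorithm with threshold $\lfloor\ell-c\log\tau\rfloor$ and error $1/(4\tau)$, and output 0 if the threshold is negative.

For the second claim, consider $Z=\{(w,1^\tau):\mathrm K^{\tau,g}(w)\le|w|-4\log\tau\}$. This language is in $\Sigma_k^p$: guess the program and the oracle answers, and verify them. Take its heuristic for uniform $w$ with $\delta=1/(4\tau)$. On members of $Z$, the heuristic answers "no" with probability at most $1/4$. On nonmembers outside its failure set, it answers "no" with probability at least $1/2$. Let $T$ distinguish these cases by repetition, with error $1/(4\tau)$. □

In particular, a $\Sigma_k^p$-complete language is testable if $\mathsf{Dist}\Sigma_{k+1}^p\subseteq\mathsf{AvgBPP}$.

**Lemma 4.3** (Goldreich–Levin [GL89]). *Given $\theta>0$ and oracle access to $F\colon\{0,1\}^N\to\{-1,0,1\}$, a randomized algorithm outputs a list in time $\mathsf{poly}(N/\theta)$. Each $z$ with $\mathrm E_v[F(v)(-1)^{\langle v,z\rangle}]\ge\theta$ appears in the list with probability at least $1/2$.*

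## 5 A Chain Rule for All Sequences

**Lemma 5.1.** *For every testable $g$ there is a polynomial $p$ with the following property. Let $\tau\ge2$, $1\le m,N\le\tau$, and $0\le r\le\tau$. Draw $\rho\in\{0,1\}^r$ and a string $\omega$ of suitable length at most $p(\tau)$ uniformly at random.*

*A fixed algorithm computes numbers $\kappa(z_i\mid z_{<i})$ from $z_1,\dots,z_i$, $\rho\omega$, and the parameters, in time $p(\tau)$. With probability at least $1-1/\tau$, all sequences $z_1,\dots,z_m\in\{0,1\}^N$ satisfy*

$$\mathrm K^{p(\tau)}(z_i\mid z_{<i},\rho\omega)\le\kappa(z_i\mid z_{<i})+\log p(\tau)\quad\text{for every }i,\tag{1}$$

$$\sum_{i=1}^m\kappa(z_i\mid z_{<i})\le\mathrm K^{\tau,g}(z_1\cdots z_m\mid\rho)+m\log p(\tau).\tag{2}$$

*Proof.* Let $\Lambda=mN$ and $\theta=1/(9\Lambda)$. Let $\tau'$ be a sufficiently large fixed power of $\tau$.

A *state* is a sequence $\sigma=(a_1,\dots,a_k)$ of $k\le\Lambda$ strings in $\{0,1\}^N$. Its *tape* is a random sequence of $\Lambda$ pairs $(v_j,b_j)$. The vectors $v_j\in\{0,1\}^N$ are independent and uniform. We set $b_j=\langle v_j,a_j\rangle$ for $j\le k$, and the other $b_j$ are independent uniform bits. Define

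$$\Phi(\sigma)=\Pr[T(\rho\circ\text{tape},1^{\tau'})=1],\qquad\Delta(\sigma,z)=\Phi(\sigma z)-\Phi(\sigma),$$

where $\sigma z$ is $\sigma$ with $z$ appended. The tape of the empty state is uniform. By Markov's inequality, $\Phi(\emptyset)\le1/6$ except with probability $6/\tau'\le1/(3\tau)$ over $\rho$.

The first part of $\omega$ supplies samples for estimating $\Delta$. There are $2^{\mathsf{poly}(\tau)}$ pairs $(\sigma,z)$. By Hoeffding's inequality and a union bound, $\mathsf{poly}(\tau)$ samples make all the estimates $\widetilde\Delta(\sigma,z)$ accurate to within $\theta$, except with probability $1/(3\tau)$. Assume that both events hold.

Starting from the empty state, process the blocks in order. For block $z_i$, append copies of $z_i$ one at a time. Stop when $N$ copies have been appended, or when the next copy has $\widetilde\Delta>2\theta$. Let $\kappa_i=\kappa(z_i\mid z_{<i})$ be the number of copies appended.

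*Proof of (2).* Each appended copy increases $\Phi$ by at most $3\theta$. The final state therefore has

$$\Phi\le1/6+3\theta\Lambda=1/2<2/3.$$

By Definition 4.1, some possible string $w=\rho\circ\text{tape}$ for this state has $\mathrm K^{\tau',g}(w)>|w|-c\log\tau'$.

Put $K=\mathrm K^{\tau,g}(z_1\cdots z_m\mid\rho)$. If $K>\Lambda$, then (2) is immediate. Otherwise, describe $w$ by the parameters, the numbers $\kappa_i$, a program of length $K$ for the blocks, and all bits of $w$ other than its $\sum_i\kappa_i$ inner products. Decoding takes time at most $\tau'$, so

$$\mathrm K^{\tau',g}(w)\le|w|-\sum_i\kappa_i+K+O(m\log\tau).$$

Comparing the two bounds gives (2).

*Proof of (1).* If $\kappa_i=N$, write down $z_i$. Otherwise let $z=z_i$ and $k=\kappa_i$, and let $\sigma$ be the state before this block. A decoder can compute $\sigma$ from $z_{<i}$ and $\rho\omega$. The stopping rule gives $\Delta(\sigma z^k,z)>\theta$, where $z^k$ denotes $k$ copies.

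A *trial* consists of $\Lambda$ uniform pairs $(v_j,b_j)$, coins for $T$, and coins for Lemma 4.3. Put $j^*=|\sigma|+k+1$. Replace the bits before position $j^*$ by the inner products prescribed by $\sigma z^k$. A decoder that knows $\sigma$ needs only $k$ further bits to do this. Let $A(v,b)$ be the output of $T$ when $(v,b)$ is placed at position $j^*$, and let $F(v)=A(v,0)-A(v,1)$. Then

$$\mathrm E_{\text{trial},v}\bigl[F(v)(-1)^{\langle v,z\rangle}\bigr]=2\Delta(\sigma z^k,z)>2\theta.$$

The correlation in any one trial is at most 1, so it is at least $\theta$ with probability at least $\theta$. Hence Lemma 4.3, applied to $F$, lists $z$ with probability at least $\theta/2$ over the trial.

The second part of $\omega$ contains $\mathsf{poly}(\tau)$ independent trials. By a union bound, except with probability $1/(3\tau)$, every triple $(\sigma,k,z)$ with $\Delta(\sigma z^k,z)>\theta$ has a successful trial. The string $z$ is then described by the parameters, the index of that trial, the $k$ inner products, and its position in the list. This takes $k+O(\log\tau)$ bits. Decoding takes polynomial time and uses no oracle. □

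## 6 Inductive Inference from Counterexamples

We prove a more general form of Theorem 2.1.

**Theorem 6.1.** *In each setting below there are a constant $c$ and a list predictor with the following properties. Given integers $L\ge1$, $t\ge2$, and $n,N,s\le t$, it uses at most $t^{c^L}$ random bits. Its lists have at most $2^{n/L}t^{c^L}$ entries, and each entry is computable from its index in time $t^{c^L}$. With probability at least $2/3$, no relation $R$ of the stated kind has a mistake sequence longer than $s$.*

1. *The oracle $g$ is testable, and $R$ is the graph of a partial function $\{0,1\}^n\to\{0,1\}^N$ computed by an $s$-bit $g$-oracle program in time $t$.*
2. *The oracle $g=\mathrm{SAT}$ is testable, $N=n$, and $R\subseteq\{0,1\}^n\times\{0,1\}^n$ is decided by an $s$-bit program, without an oracle, in time $t$.*

To obtain Theorem 2.1, apply Lemma 4.2 and put $r=n/\log t$. If $r<c^2$, take $L=1$; the total time is $\mathsf{poly}(t)$. Otherwise take $L=\lfloor\log r/(2\log c)\rfloor$. Then $t^{c^L}\le2^{n/\sqrt r}$ and $n/L=O(n/\log r)$. In both cases the time is $B(n,t)^{O(1)}$.

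### 6.1 A Technical Lemma

For a matrix $H$, let $H^{a\times b}$ be its upper-left $a\times b$ submatrix. For a vector $h$, let $h^{[k]}$ be its first $k$ entries.

**Lemma 6.2.** *Let $\mathcal P$ be a family of at most $2^\tau$ sets, each contained in some $\{0,1\}^k$ with $k\le\tau$. Let $\eta$ consist of $4\tau$ independent uniform pairs $(H_j,h_j)\in\mathbb F_2^{\tau\times\tau}\times\mathbb F_2^\tau$. With probability at least $1-1/\tau$, the following hold for every $P\subseteq\{0,1\}^k$ in $\mathcal P$ and every integer $1\le d<k$.*

*(a) If $|P|\ge2^{k-d}$, then $H_j^{k\times(d+1)}v+h_j^{[k]}\in P$ for some $j$ and some $v\in\{0,1\}^{d+1}$.*

*(b) If $|P|<2^{k-d}$, then for every $q\in P$ there is a $j$ such that no other element of $P$ has the same image as $q$ under $H_j^{(k-d+1)\times k}$.*

*Proof.* Fix $j$. In (a), the $2^{d+1}$ points are uniform and pairwise independent, and the expected number of them in $P$ is at least 2. By Chebyshev's inequality, all of them miss $P$ with probability at most $1/2$. In (b), some other element collides with $q$ with probability at most $|P|/2^{k-d+1}\le1/2$.

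There are at most $\tau2^{2\tau}$ requirements. Each fails for all $j$ with probability at most $2^{-4\tau}$, so a union bound completes the proof. □

### 6.2 Proof of Theorem 6.1

Pad all questions and answers with zeros to $t$ bits. Let $M=s+1$.

**Time scales.** For a sufficiently large constant $a$, set $\tau_0=t^a$ and $\tau_\ell=\tau_{\ell-1}^a$ for $1\le\ell\le2L+1$. We define uniform random strings $\rho_\ell$ of length at most $\tau_\ell$, with $\rho_0$ empty, and write

$$\mathrm K_\ell(z\mid D)=\mathrm K^{\tau_\ell}(z\mid D,\rho_\ell).$$

Given $\rho_{\ell-1}$, draw $\eta_\ell$ as in Lemma 6.2 with parameter $\tau_{\ell-1}$. We need it only in setting 2, for the following family. Let $P_\ell(R,D,x,k)$ be the set of $k$-bit programs that, given $(D,x,\rho_{\ell-1})$, print within $\tau_{\ell-1}$ steps some $y$ with $(x,y)\in R$. Here $R$ ranges over the allowed relations, $D$ over histories of at most $s$ pairs, $x$ over questions, and $k$ over integers up to $\tau_0$. There are at most $\tau_0\cdot2^{O(t^2)}\le2^{\tau_0}$ such sets, and they do not depend on $\eta_\ell$.

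Next apply Lemma 5.1 to $2M$ blocks of length $t$, with random string $\rho_{\ell-1}\eta_\ell$ and parameter $\tau_\ell^*=\tau_{\ell-1}^{a_0}$. The constant $a_0$ is large enough for the joint descriptions below, and it is chosen before $a$. Let $\omega_\ell$ be the additional random string from that lemma, and put $\rho_\ell=\rho_{\ell-1}\eta_\ell\omega_\ell$. For large $a$, both $|\rho_\ell|$ and $p(\tau_\ell^*)$ are at most $\tau_\ell$.

The conclusions of the two lemmas hold at all scales except with probability $\sum_\ell2/\tau_{\ell-1}\le1/3$. Fix a string $\rho=\rho_{2L+1}$ for which they hold.

**The predictor.** Put $\lambda=\lceil\log\tau_{2L+1}\rceil$. For a large integer constant $b$, let

$$d=\lceil n/L\rceil+b\lambda,\qquad u=d+b\lambda.$$

On input $(D,x)$, the predictor runs every program of length at most $u$ for $\tau_\ell$ steps with advice $(D,x,\rho_\ell)$, for each $\ell\le2L+1$. It lists the outputs, replacing malformed ones by zeros. Thus the list contains every answer $y$ with $\mathrm K_\ell(y\mid D,x)\le u$ for some $\ell$. Since $\tau_{2L+1}=t^{a^{2L+2}}$, the resource bounds hold for a large enough $c$.

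**Counting mistakes.** Suppose that $(x_1,y_1),\dots,(x_M,y_M)$ is a mistake sequence for $R$. Define

$$S_\ell=\sum_{i=1}^M\bigl(\mathrm K_\ell(x_i\mid D_i)+\mathrm K_\ell(y_i\mid D_i,x_i)\bigr).$$

The constants hidden below do not depend on $b$ or $L$. By (1) and (2),

$$S_\ell\le\mathrm K^{\tau_\ell^*,g}(x_1y_1\cdots x_My_M\mid\rho_{\ell-1}\eta_\ell)+O(M\lambda).\tag{3}$$

In setting 1, the sequence is described by the target program and the questions. In setting 2, it can be written down in $2nM$ bits. In both settings, (3) gives

$$S_1\le2nM+s+O(M\lambda).\tag{4}$$

**Claim 6.3.** *For $2\le\ell\le2L+1$, we have $S_\ell\le S_{\ell-1}-Md+s+O(M\lambda)$.*

*Proof.* We give a joint description and apply (3). The description contains the $s$-bit program for the target, and it reconstructs the pairs in order. Once $D_i$ is known, it recovers $x_i$ from a program of length $\mathrm K_{\ell-1}(x_i\mid D_i)$.

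Put $k_i=\mathrm K_{\ell-1}(y_i\mid D_i,x_i)\le t+O(1)\le\tau_0$. The answer $y_i$ is correct, so it is absent from the list, and hence $k_i>u\ge d$. It suffices to recover $y_i$ from $k_i-d+O(\lambda)$ further bits.

In setting 1, run the target program on $x_i$. This needs no further bits.

In setting 2, let $P=P_\ell(R,D_i,x_i,k_i)$. This set contains a program $q_i$ that prints $y_i$.

Suppose that $|P|\ge2^{k_i-d}$. By Lemma 6.2(a), some element of $P$ can be computed from $\eta_\ell$ and $d+O(\lambda)$ bits. Running that element prints a correct answer $y$. Therefore

$$\mathrm K_\ell(y\mid D_i,x_i)\le d+O(\lambda)\le u$$

for large $b$. Then $y$ is in the list, which contradicts the definition of a mistake.

Hence $|P|<2^{k_i-d}$. By Lemma 6.2(b), the program $q_i$ is identified within $P$ by an index $j$ and a hash value of $k_i-d+1$ bits. Membership in $P$ is decidable in time $\mathsf{poly}(\tau_{\ell-1})$ from $k_i$ and the data already available. Prefix search with the SAT oracle therefore finds $q_i$, and running $q_i$ gives $y_i$.

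Delimiters and parameters take $O(M\lambda)$ bits in total. The whole description thus has length at most $S_{\ell-1}-Md+s+O(M\lambda)$. Its running time is a fixed polynomial in $\tau_{\ell-1}$, and so is at most $\tau_\ell^*$. ◇

Apply the claim $2L$ times, starting from (4). This gives

$$0\le S_{2L+1}\le2nM-2LMd+(2L+1)\bigl(s+O(M\lambda)\bigr).$$

Dividing by $2LM$ and using $s<M$, we obtain $d\le n/L+O(\lambda)$. For large $b$, this contradicts the definition of $d$. Hence there is no mistake sequence of length $s+1$. □

## 7 Worst-Case Search

In this section we use the second part of Theorem 2.1. The input circuits are built into the program for $R$, so its length $s$ and its running time are $\mathsf{poly}(t)$.

Each algorithm draws $\rho$ once and starts with an empty history $D$. It appends only mistakes to $D$, and it gives up if it finds more than $s$ of them. By Theorem 2.1, it gives up with probability at most $1/3$.

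### 7.1 Local Search

*Proof of Theorem 2.2.* View $v\in\{0,1\}^n$ as an integer, and let

$$R=\{(v,y):f(y)\ge v\}.$$

Call $v<2^n$ *reached* if $\mathsf{List}_\rho(D,v)\cup\{0^n\}$ contains a point $y$ with $f(y)\ge v$. Then $0$ is reached. Declare $2^n$ unreached. Repeat the following steps.

1. Bisect the interval $[0,2^n]$, keeping the left endpoint reached and the right endpoint unreached. After $n$ steps, this gives a reached value $v$ such that $v+1$ is unreached. No monotonicity is needed.
2. Take a point $y$ that shows $v$ is reached. If $f(C(y))\le f(y)$, output $y$.
3. Otherwise append $(v+1,C(y))$ to $D$.

In step 3 we have $f(C(y))\ge v+1$. Thus $v+1<2^n$, and the appended pair belongs to $R$. Since $v+1$ is unreached, this pair is a mistake.

For a good $\rho$, the algorithm therefore outputs a solution within $s+1$ iterations. Each iteration takes time $B(n,t)^{O(1)}$. □

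### 7.2 Sinks and Quantifiers

*Proof of Corollary 2.3.* (1) In a unique sink orientation, every face of the cube has exactly one sink. We use the faces obtained by fixing a prefix of the coordinates, which can be named with $n+1$ bits. Let $R$ relate each such face to its sink, padded to $n+1$ bits. The input circuit lets us check $R$ efficiently.

Call a face *solved* if it is a single vertex or its list contains its sink. If the whole cube is solved, output its sink. Otherwise, starting at the whole cube, move to an unsolved half for as long as one exists. Within $n$ steps we reach an unsolved face whose two halves are solved.

The sink of this face is also the sink of the half that contains it. We find it by checking the two candidates, and we append the face and its sink to $D$. This pair is a mistake, so $s+1$ iterations suffice.

(2) Let $R=\{(x,y):\varphi(x,y)=1\}$, and go through all $x$. If the list for $x$ contains a witness, continue to the next $x$. Otherwise search all $2^n$ values of $y$. If none is a witness, answer "false". If a witness $y$ is found, append the mistake $(x,y)$ to $D$. Answer "true" after the last $x$.

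The algorithm computes at most $2^n$ lists and performs at most $s+1$ exhaustive searches. □

## 8 Circuits for Nonuniform Problems

### 8.1 Eliminating Quantifiers

**Lemma 8.1.** *Let $g$ be testable, and let $F$ be a partial function on $\{0,1\}^n$, with a fixed output length, computed by a $g$-oracle program whose length and running time are at most $t\ge n$. For every $L\ge1$ there is an ordinary circuit $G$ of size $t^{O(c^L)}$ such that, for every $x$ in the domain of $F$,*

$$F(x)\in\{G(x,v):v\in\{0,1\}^u\},\qquad u=\lceil n/L+c^L\log t\rceil.$$

*Proof.* Fix a good $\rho$ in Theorem 6.1(1), and let $D$ be a mistake sequence of maximum length. It has at most $t$ pairs. By maximality, $F(x)\in\mathsf{List}_\rho(D,x)$ throughout the domain. Hardwire $\rho$ and $D$, and let $G(x,v)$ be the $v$-th entry of the list, or zeros if there is none. □

*Proof of Theorem 2.4.* (1) Write the function as $Q_1y_1\cdots Q_ky_k\,\varphi(x,y_1,\dots,y_k)$. We shorten the quantifiers from left to right.

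Suppose that each $y_i$ with $i<j$ has been replaced by $G_i(x,v_1,\dots,v_i)$. Let $F_j(x,v_1,\dots,v_{j-1})$ be the lexicographically first $y_j$ that makes the remaining formula true if $Q_j=\exists$, or false if $Q_j=\forall$. Let it be the zero string if there is no such $y_j$. This function is efficiently computable with a $\Sigma_k^p$-complete oracle, which is testable by Lemma 4.2.

Take $G_j$ from Lemma 8.1. Its outputs include a winning value of $y_j$ whenever one exists. Hence we may quantify over $v_j$ and substitute $G_j$ for $y_j$ without changing the truth value.

It remains to choose $L$. Let $t_0=\mathsf{poly}(t)$ bound the length and running time of the program for $F_1$. For a constant $C$, the circuits and programs after $j$ steps have size and running time at most $t_j=t_0^{C^{jL}}$. The length $n_j$ of $(x,v_1,\dots,v_j)$ satisfies

$$n_j\le n_{j-1}(1+1/L)+\log t_j+1.$$

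Put $r=n/\log t_0$ and $L=\lfloor\log r/(2k\log C)\rfloor$. If $L<1$, then $n=O(\log t)$, and a truth table suffices. Otherwise $\log t_k\le n/\sqrt r$, and so $n_k-n=O(n/\log r)$. Expanding the shortened quantifiers into AND and OR gates gives a circuit of size $O(2^{n_k-n}t_k)=B(n,t)^{O(1)}$.

(2) Let $V$ be the UP verifier, and let $a_n$ be the advice. Let $g$ map each yes-instance of $V$ to its unique witness. The graph of $g$ is in P, so $g$ is testable by Lemma 4.2. Apply Lemma 8.1 to $F(x)=g(x,a_n)$, with $L$ chosen as in the derivation of Theorem 2.1. The required circuit is $\bigvee_vV((x,a_n),G(x,v))$. □

### 8.2 Errorless Heuristics

*Proof of Theorem 2.5.* Write $\mu=\mu_n$. Let $t=\mathsf{poly}(n)$ bound the description lengths and running times of the sampler and the verifier. Pad instances and witnesses to $t$ bits. We apply Lemma 5.1 twice, with $g=\mathrm{SAT}$ and parameters $\mathsf{poly}(t)$, and fix good random strings each time. Below, $b$ is a large constant.

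*First application.* Take $\eta$ from Lemma 6.2 for the sets of coin strings on which the sampler outputs each given $x$. By part (a), every $x$ in the support is computable from $\eta$, the sampler, and $\log(1/\mu(x))+O(\log t)$ bits. (If $\lceil\log(1/\mu(x))\rceil$ equals the number of coins, write down the coins.)

Let $\kappa_1$ come from Lemma 5.1 with $\rho=\eta$ and $m=t$, and let $\omega_1$ be its additional random string. Starting from the empty history $D$, repeatedly append any $x$ that violates

$$\kappa_1(x\mid D)\le\log(1/\mu(x))+b\log t.\tag{5}$$

After $t$ steps, (2) would bound the sum of the left sides by $\sum_i\log(1/\mu(x_i))+O(t\log t)$. This is a contradiction for large $b$. Hence (5) holds for all $x$ at some history $D^{(1)}$ of fewer than $t$ blocks.

*Second application.* Let $t_1=\mathsf{poly}(t)$ be the total length of $D^{(1)}$, $\eta$, $\omega_1$, and the verifier. Let $y_x$ be the first witness of a yes-instance $x$. By (1), the pair $(x,y_x)$ is computable with a SAT oracle from these $t_1$ bits and $\kappa_1(x\mid D^{(1)})+O(\log t)$ more.

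Let $\kappa_2$ come from Lemma 5.1 with empty $\rho$ and $m=2t_1$, and let $\omega_2$ be its random string. Appending violating pairs as before, we find a history $D^{(2)}$ of fewer than $t_1$ pairs such that every yes-instance satisfies

$$\kappa_2(x\mid D^{(2)})+\kappa_2(y_x\mid D^{(2)},x)\le\kappa_1(x\mid D^{(1)})+b\log t.\tag{6}$$

*The circuit.* On input $x$, compute $e(x)=\kappa_1(x\mid D^{(1)})-\kappa_2(x\mid D^{(2)})$. Output $\bot$ if $e(x)>\log(1/\delta)+b'\log t$, where $b'$ is a constant much larger than $b$. Otherwise run all programs of length at most $e(x)+O(\log t)$ with advice $(D^{(2)},x,\omega_2)$, for the time allowed in (1). Accept if one of them prints a witness, and reject otherwise.

By (1) and (6), this search finds a witness whenever one exists. The circuit is therefore errorless, and its size is $\mathsf{poly}(n/\delta)$.

Finally, let $k(x)=\mathrm K(x\mid D^{(2)},\omega_2)\le t+O(1)$. If the circuit outputs $\bot$ on $x$, then (1) and (5) give $\mu(x)\le\delta t^{-2}2^{-k(x)}$. At most $2^j$ strings have $k(x)=j$, so $\sum_x2^{-k(x)}\le t+O(1)\le t^2$. Hence the probability of $\bot$ is at most $\delta$. □

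## References

[ABHS20] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. "Scheduling Lower Bounds via AND Subset Sum". ICALP 2020.

[Ald83] D. Aldous. "Minimization Algorithms and Random Walk on the d-Cube". *Annals of Probability* 11 (1983).

[Ang88] D. Angluin. "Queries and Concept Learning". *Machine Learning* 2 (1988).

[BT06] A. Bogdanov and L. Trevisan. "Average-Case Complexity". arXiv:cs/0606037, 2006.

[CHV22] L. Chen, S. Hirahara, and N. Vafa. "Average-Case Hardness of NP and PH from Worst-Case Fine-Grained Assumptions". ITCS 2022.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. "Learning Algorithms from Natural Proofs". CCC 2016.

[GHLLO26] H. Goldberg, J. Hu, Z. Lu, J. Lyu, and I. C. Oliveira. "The Gap Between Average-Case and Worst-Case Complexity". arXiv:2610.19162, 2026.

[GKLO22] H. Goldberg, V. Kabanets, Z. Lu, and I. C. Oliveira. "Probabilistic Kolmogorov Complexity with Applications to Average-Case Complexity". CCC 2022.

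[GL89] O. Goldreich and L. A. Levin. "A Hard-Core Predicate for All One-Way Functions". STOC 1989.

[GNO26] H. Goldberg, M. Nanashima, and I. C. Oliveira. "Learning, Compression, and Meta-Complexity". arXiv:2610.16535, 2026.

[Hir20] S. Hirahara. "Characterizing Average-Case Complexity of PH by Worst-Case Meta-Complexity". FOCS 2020.

[Hir21] S. Hirahara. "Average-Case Hardness of NP from Exponential Worst-Case Hardness Assumptions". STOC 2021.

[HMR23] P. Harsha, D. Mitropolsky, and A. Rosen. "Downward Self-Reducibility in TFNP". ITCS 2023.

[HN21] S. Hirahara and M. Nanashima. "On Worst-Case Learning in Relativized Heuristica". FOCS 2021.

[HN25] S. Hirahara and M. Nanashima. "Complexity-Theoretic Inductive Inference". ECCC TR25-092, 2025. Revised as "Complexity-Theoretic Universal Inductive Inference".

[IL90] R. Impagliazzo and L. A. Levin. "No Better Ways to Generate Hard NP Instances than Picking Uniformly at Random". FOCS 1990.

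[IW98] R. Impagliazzo and A. Wigderson. "Randomness vs. Time: De-Randomization under a Uniform Assumption". FOCS 1998.

[JPY88] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. "How Easy Is Local Search?" *Journal of Computer and System Sciences* 37 (1988).

[KK25] V. Kabanets and A. Kolokolova. "Chain Rules for Time-Bounded Kolmogorov Complexity". ECCC TR25-089, 2025.

[Lit88] N. Littlestone. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm". *Machine Learning* 2 (1988).

[LOZ22] Z. Lu, I. C. Oliveira, and M. Zimand. "Optimal Coding Theorems in Time-Bounded Kolmogorov Complexity". ICALP 2022.

[Sip83] M. Sipser. "A Complexity Theoretic Approach to Randomness". STOC 1983.

[Sol64] R. J. Solomonoff. "A Formal Theory of Inductive Inference, Parts I and II". *Information and Control* 7 (1964).

[SW78] A. Stickney and L. Watson. "Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem". *Mathematics of Operations Research* 3 (1978).

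[SW01] T. Szabó and E. Welzl. "Unique Sink Orientations of Cubes". FOCS 2001.
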